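# Limits of Symmetrization for Quadratic Assignment Problems and the Hoffman-Wielandt Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

For Hermitian matrices, the Hoffman-Wielandt inequality gives the exact Frobenius distance $\delta$ between two unitary orbits. We prove that for general real matrices of large order $n$ a polynomial loss is unavoidable. Every symmetrization that treats the two matrices separately, by the same rule, and yields a valid eigenvalue bound underestimates $\delta^2$ on some pair by a factor of at least $c\sqrt n$. The space of unitary orbits has Euclidean distortion at least $cn^{1/4}$. For symmetrizations that respect direct sums the loss in $\delta^2$ is at least $cn$. Level $r\le cn$ of the Lasserre hierarchy for the Quadratic Assignment Problem can fall below $\delta^2$ by a factor $cn/r$. The proofs encode systems of integer equations by winding numbers.

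**Keywords:** Hoffman-Wielandt inequality, nonsymmetric quadratic assignment problems, unitary orbits, Euclidean distortion, semidefinite bounds.

## 1 Introduction

We consider the *Quadratic Assignment Problem* (QAP) in its least squares form.

**QAP:** Given real $n\times n$ matrices $A$ and $B$, find
$$\delta_\Pi(A,B)^2:=\min_X\|A-XBX^t\|^2=\|A\|^2+\|B\|^2-2\max_X \operatorname{tr}AXB^tX^t,$$
where $X$ is a permutation matrix and $\|\cdot\|$ is the Frobenius norm.

Its *unitary relaxation* is $\delta(A,B):=\min\{\|A-UBU^*\|:U\text{ unitary}\}$. For symmetric data, the theorem of Hoffman and Wielandt [9] evaluates $\delta$ by eigenvalues. Hadley, Rendl and Wolkowicz [8] extended the resulting bound to nonsymmetric data by replacing each matrix with a Hermitian one, and left the quality of their bounds to later work. This raises a general question. Is there *any* way of replacing matrices by Hermitian ones whose eigenvalue bound stays close to the unitary relaxation?

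We show that there is none, even if the replacement is nonlinear, arbitrarily large and impossible to compute. For large $n$ we prove the following worst case results.

* Every valid symmetrization, applied to $A$ and $B$ separately, loses a factor $c\sqrt n$ against $\delta^2$. Taking the best of $J$ symmetrizations still loses $c\sqrt n/\log(2J)$ (Theorem 4.2).
* Passing from $A,B$ to $A\oplus A,B\oplus B$ can decrease $\delta^2$ by a factor $cn$. All symmetrizations that respect direct sums therefore lose this factor on one explicit pair (Theorem 4.1 and Corollary 4.1).
* For $r\le cn$, level $r$ of the Lasserre hierarchy for the QAP loses a factor $cn/r$ against $\delta^2$ (Theorem 4.3).

No complexity assumption is used. Exact solution of the nonsymmetric orthogonal relaxation is known to be NP-hard [18], but this does not restrict the quality of eigenvalue inequalities. The Euclidean distortion of orbit spaces is studied in [3, 4], and obstructions of logarithmic size for Wasserstein spaces appear in [1]. We know of no earlier polynomial lower bound for unitary similarity. The work closest to Theorem 4.1 is that of Marcoux, Sarkowicz and Zhang [13]. They show that repeating a pair of matrices can strictly decrease the operator norm distance of their orbits, and they relate such questions to K-theory. Lasserre lower bounds for graph isomorphism are proved in [14]. They compare the hierarchy with $\delta_\Pi$, whereas we must compare it with the smaller number $\delta$.

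Several of our tools are known. The winding number is that of Exel and Loring [5], who used it to explain an example of Voiculescu [16]. Its reading as a flow is found in Kitaev [11]. Fourier analysis on the cube modulo a code comes from Khot and Naor [10], and the functional in Theorem 4.3 is due to Grigoriev [7] and Schoenebeck [15]. The new ingredient is an encoding of integer equations by matrices. Solutions give good permutations, while good *unitary* matrices give assignments that violate few equations.

Section 2 recalls the symmetric case and defines the bounds. Section 3 contains the encoding, and Section 4 derives the three results.

## 2 The Hoffman-Wielandt Inequality and the Unitary Relaxation

The letters $c,C$ denote positive absolute constants whose values may change. We write $\|\cdot\|_\infty$ for the operator norm, $[A,B]=AB-BA$, and $|z|$ for the Hamming weight of a binary vector. The eigenvalues of $A$ form the vector $\lambda(A)$. As in [8], put
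$$d(a,b)=\min_\pi\sum_i|a_i-b_{\pi(i)}|^2,$$
the minimum being over permutations.

**Theorem 2.1** [9] *If $A$ and $B$ are Hermitian, then $\delta(A,B)^2=d(\lambda(A),\lambda(B))$.*

Thus the sorted eigenvalues embed the Hermitian orbits isometrically in Euclidean space, and $\delta(A\oplus A,B\oplus B)^2=2\delta(A,B)^2$ for Hermitian $A,B$.

A *symmetrization* is any map $S$ from the real $n\times n$ matrices to the Hermitian matrices of some fixed order such that
$$d(\lambda(S(A)),\lambda(S(B)))\le\delta_\Pi(A,B)^2\quad\text{for all }A,B. \tag{1}$$
We require only that the eigenvalue bound be valid. The symmetrization of [8] is $S(A)=\frac12(A+A^t)+\frac i2(A-A^t)$. Its bound vanishes for
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\frac1{\sqrt2}\begin{bmatrix}1&0\\0&-1\end{bmatrix},$$
although $\delta(A,B)>0$. Such an example says nothing about other symmetrizations, which may record many more invariants.

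Next we define the Lasserre bounds [12]. Let $\beta_r(A,B)$ be the minimum of
$$\mathcal L\big(\|A\|^2+\|B\|^2-2\operatorname{tr}AXB^tX^t\big)$$
over the linear functionals $\mathcal L$ on real polynomials of degree at most $2r$ in the entries of $X$ such that

* $\mathcal L(1)=1$, and $\mathcal L(p^2)\ge0$ if $\deg p\le r$;
* $\mathcal L(p)=0$ if $p$ vanishes on all permutation matrices.

The bound $\beta_2$ dominates the semidefinite bounds of [17]. For symmetric $A,B$, the strong duality theorem of Anstreicher and Wolkowicz [2] gives $\beta_1\ge\delta^2$.

## 3 Encoding Integer Equations by Nonsymmetric Matrices

It is convenient to work with thirteen matrices at a time. The first lemma packs them into one.

**Lemma 3.1** *Let $\Lambda$ be a diagonal $\nu\times\nu$ matrix with nonnegative integer entries, and let $n\ge15\nu$. To each tuple $T=(T_1,\dots,T_{13})$ of real $\nu\times\nu$ contractions one can assign a real $n\times n$ matrix $A(T)$ with the following properties.*

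*(a) Let $P$ be a permutation matrix commuting with $\Lambda$, and put $\hat P=(I_{15}\otimes P)\oplus I$. The only nonzero blocks of $A(T)-\hat PA(T')\hat P^t$ are the matrices $T_j-PT_j'P^t$ and their negative transposes.*

*(b) Let $\|\cdot\|_\bullet$ be the Frobenius or the operator norm. For every unitary $V$ there is a unitary $U$ commuting with $\Lambda$ such that*
$$\|T_jU-UT_j'\|_\bullet\le C\|A(T)-VA(T')V^*\|_\bullet\quad\text{for all }j.$$

*(c) If $\Lambda=0$, then $\|A(T)\|_\infty\le28$.*

**Proof.** Use fifteen blocks of order $\nu$, numbered $0,\dots,14$, and a last block of order $n-15\nu$. Put $A(T)=D+K$. The matrix $D$ is diagonal, equal to $15\Lambda+aI$ in block $a$ and to $-I$ in the last block. The matrix $K$ is skew-symmetric, and its nonzero blocks above the diagonal are
$$K_{0,a}=I\quad(1\le a\le14),\qquad K_{j,14}=T_j\quad(1\le j\le13).$$
Then $\|K\|_\infty\le14$, and (a) and (c) follow.

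For (b), write $A(T')=D+K'$ and $\varepsilon=\|A(T)-VA(T')V^*\|_\bullet$. Taking Hermitian and skew-Hermitian parts gives $\|[D,V]\|_\bullet\le\varepsilon$ and $\|KV-VK'\|_\bullet\le\varepsilon$. Since $D$ has integer entries,
$$V_0=\int_0^1e^{2\pi isD}Ve^{-2\pi isD}\,ds$$
commutes with $D$. Also $\|V-V_0\|_\bullet\le\pi\varepsilon$. Choose a unitary polar factor $V_1$ of $V_0$ that commutes with $D$. It is a nearest unitary matrix to $V_0$ in every unitarily invariant norm [6]. Hence $\|V-V_1\|_\bullet\le2\pi\varepsilon$ and $\|KV_1-V_1K'\|_\bullet\le C\varepsilon$.

The matrix $V_1$ is block diagonal, and its blocks $U_0,\dots,U_{14}$ commute with $\Lambda$. Among the blocks of $KV_1-V_1K'$ are $U_a-U_0$ and $T_jU_{14}-U_jT'_j$. So $U=U_0$ works. $\square$

For unitary $V,W$ with $\|V-W\|_\infty<2$, define
$$\ell(V,W)=\frac1{2\pi i}\operatorname{tr}\log(V^*W),$$
using the principal logarithm. This real number is continuous and antisymmetric in $V,W$. It is unchanged when both are multiplied by the same unitary matrix on the same side. Since $e^{2\pi i\ell(V,W)}=\det W/\det V$, it is an integer when $\det V=\det W$.

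**Lemma 3.2** *(a) If $V_0,\dots,V_k$ are unitary and $\sum_j\|V_{j-1}-V_j\|_\infty<2$, then $\ell(V_0,V_k)=\sum_j\ell(V_{j-1},V_j)$.*

*(b) Let $\Omega,W$ be unitary, and let $Q$ be an orthogonal projection with $\Omega-I=Q(\Omega-I)Q$. If $\|(W-I)Q\|_\infty\le\eta\le1/100$, then*
$$\|W\Omega W^*-\Omega\|_\infty\le8\eta\quad\text{and}\quad\ell(\Omega,W\Omega W^*)=0.$$

**Proof.** (a) By induction we may take $k=2$. Put $W_s=V_1\exp(s\log(V_1^*V_2))$ for $0\le s\le 1$. Then $\|W_s-V_1\|_\infty\le\|V_2-V_1\|_\infty$. Hence $\ell(V_0,W_s)-\ell(V_0,V_1)-\ell(V_1,W_s)$ is defined and continuous. It is an integer and vanishes at $s=0$, so it vanishes at $s=1$.

(b) On the range of $Q$, the map $Q+s(W-I)Q$ has singular values in $[1-\eta,1+\eta]$. Its polar factor $R_s$ is therefore continuous in $s$, with $R_s^*R_s=Q$ and $\|R_s-Q\|_\infty\le2\eta$. The unitary matrices $\Omega_s=I+R_s(\Omega-I)R_s^*$ join $\Omega$ to $W\Omega W^*$. They have the same spectrum as $\Omega$ and stay within $8\eta$ of it. So $\ell(\Omega,\Omega_s)$ is a continuous integer that starts at zero. $\square$

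A *track system* consists of

* a finite set $E$ of *tracks*, partitioned into numbered *bundles* of at most five tracks;
* a colour in $\{1,\dots,5\}$ for each track;
* a permutation $\sigma$ of $E$.

It is *proper* if tracks in the same bundle have different colours. A *twist* is a vector $t\in\{-1,0,1\}^E$. Two twists $t,t'$ define the following equations for $\varphi\in\mathbb Z^E$:
$$\sum_{u\in\alpha}\varphi_u=0\quad\text{for each bundle }\alpha, \tag{2}$$
$$\varphi_{\sigma u}-\varphi_u=t_u-t'_u\quad\text{for each track }u. \tag{3}$$
One may think of $\varphi_u$ as the number of steps by which track $u$ is shifted.

Fix $L\ge100$. We work in the space with basis $e_{u,x}$, where $u\in E$ and $0\le x<L$. Let $\Lambda$ multiply $e_{u,x}$ by the number of the bundle of $u$, counting from $0$. Let $Q_u$ and $Q_\alpha$ be the coordinate projections of a track and of a bundle. For real $s$ put
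$$g(s)=\min\{1,\max\{0,5s-2\}\},\qquad \zeta(s)=\max\{0,\min\{1,5s-1,4-5s\}\}.$$
Thus $g$ rises from $0$ to $1$ on $[2/5,3/5]$. The function $\zeta$ equals $1$ there and vanishes outside $(1/5,4/5)$. Define
$$He_{u,x}=g(x/L)e_{u,x},\qquad Ze_{u,x}=\zeta(x/L)e_{u,x},\qquad G_te_{u,x}=e_{\sigma u,\;x+t_u\bmod L}.$$
Let $\Omega_u=\exp(2\pi iHQ_u)$, and let $\Omega^{(j)}$ be the product of the $\Omega_u$ of colour $j$. For $n\ge15|E|L$, let $A_t$ be the matrix that Lemma 3.1 assigns to the tuple
$$G_tZ,\quad H,\quad Z,\quad \operatorname{Re}\Omega^{(j)},\quad \operatorname{Im}\Omega^{(j)}\qquad(1\le j\le5). \tag{4}$$
Only the first member depends on $t$. The other twelve are diagonal.

**Theorem 3.1** *Let $\varphi\in\{-2,\dots,2\}^E$ satisfy (3). There is a permutation matrix $X_\varphi$, each entry of which depends on the values of $\varphi$ in at most one bundle, such that*
$$\|A_t-X_\varphi A_{t'}X_\varphi^t\|^2=\sum_\alpha f_\alpha(\varphi|_\alpha).$$
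*Here $f_\alpha\le C$ always, and $f_\alpha\le C/L$ if (2) holds for $\alpha$. If (2) holds for all bundles, then $\|A_t-X_\varphi A_{t'}X_\varphi^t\|_\infty\le C/L$.*

**Proof.** Put $Pe_{u,x}=e_{u,x+\varphi_u}$ whenever $0\le x+\varphi_u<L$. We complete $P$ to a permutation within each bundle $\alpha$.

At the upper end of the bundle, $\sum_{u\in\alpha}\max(\varphi_u,0)$ vectors have no image yet, and $\sum_{u\in\alpha}\max(-\varphi_u,0)$ have no preimage. At the lower end the two numbers are exchanged. If (2) holds they are equal, and we match the remaining vectors at each end by a fixed rule. If (2) fails, we reduce $x+\varphi_u$ modulo $L$. Let $X_\varphi=\hat P$.

Let $T$ be a diagonal member of (4). An ordinary shift changes its diagonal entry by at most $20\pi/L$. Matching within one end does not change the entry, because $T$ is constant there and takes the same value on all tracks. Reduction modulo $L$ changes it by at most $1$ and concerns at most ten vectors in a bundle. So the part of $[T,P]$ in bundle $\alpha$ depends only on $\varphi|_\alpha$ and has squared Frobenius norm at most $C$. If (2) holds for $\alpha$, its operator norm and squared Frobenius norm are both at most $C/L$.

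If $\zeta(x/L)\ne0$, then $x$ is far from both ends, and (3) gives
$$G_tPe_{u,x}=e_{\sigma u,\,x+\varphi_u+t_u}=e_{\sigma u,\,x+t'_u+\varphi_{\sigma u}}=PG_{t'}e_{u,x}.$$
Hence $G_tZP-PG_{t'}Z=G_t[Z,P]$, which has the same norms as $[Z,P]$. Lemma 3.1(a) completes the proof. $\square$

The converse holds for all unitary matrices, with constants independent of $L$.

**Theorem 3.2** *Suppose the track system is proper and every $\varphi\in\mathbb Z^E$ violates at least $k\ge1$ of the equations (2), (3). Then for every unitary $V$*
$$\|A_t-VA_{t'}V^*\|^2\ge ck\quad\text{and}\quad\|A_t-VA_{t'}V^*\|_\infty\ge c.$$

**Proof.** Let $\varepsilon=\|A_t-VA_{t'}V^*\|_\bullet$ in either norm, and take $U$ from Lemma 3.1(b). It commutes with every $Q_\alpha$. Write $G=G_t$ and $G'=G_{t'}$. Each of the seven matrices
$$[U,H],\qquad[U,\Omega^{(j)}],\qquad(GU-UG')Z=(GZU-UG'Z)+G[U,Z]$$
has norm at most $C\varepsilon$. Put $\eta=1/100$. Call a bundle $\alpha$ *good* if $\|YQ_\alpha\|_\infty\le\eta$ for each of these seven matrices $Y$, and *bad* otherwise. In the Frobenius case at most $C\varepsilon^2$ bundles are bad. In the operator norm case, the existence of a bad bundle implies $\varepsilon\ge c$.

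If $u\in\alpha$ has colour $j$, properness gives $[U,\Omega_u]=[U,\Omega^{(j)}]Q_\alpha$. For $u$ in a good bundle we can therefore define the integer
$$\varphi_u=\ell(U\Omega_uU^*,\Omega_u).$$
Put $\varphi_u=0$ for the other tracks.

We first prove (2) for a good bundle $\alpha$. Let $W_s=\exp(2\pi isHQ_\alpha)$, so that $W_1=\prod_{u\in\alpha}\Omega_u$. Replacing the factors $U\Omega_uU^*$ by $\Omega_u$ one at a time, Lemma 3.2(a) gives
$$\ell(UW_1U^*,W_1)=\sum_{u\in\alpha}\varphi_u.$$
But $\|[U,W_s]\|_\infty\le2\pi\eta$ for $0\le s\le1$. So $\ell(UW_sU^*,W_s)$ is a continuous integer, and it is zero at $s=0$. This proves (2).

Next we prove (3) when $u$ and $v=\sigma u$ both lie in good bundles. Consider the closed chain
$$V_0=GU\Omega_uU^*G^*,\qquad V_1=G\Omega_uG^*,\qquad V_2=\Omega_v,$$
$$V_3=U\Omega_vU^*,\qquad V_4=UG'\Omega_uG'^*U^*,\qquad V_5=V_0.$$
We measure its steps in the operator norm.

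The first and third steps have length at most $\eta$, with $\ell(V_0,V_1)=\varphi_u$ and $\ell(V_2,V_3)=-\varphi_v$.

The matrix $V_1$ is diagonal. Its entry at $(v,x)$ is $\exp(2\pi i\,g((x-t_u)/L))$, and its other entries are $1$. So the second step has length at most $10\pi/L$, and
$$\ell(V_1,V_2)=\sum_{x=0}^{L-1}\Big(g\big(\tfrac xL\big)-g\big(\tfrac{x-t_u}L\big)\Big)=t_u.$$
Likewise the fourth step has length at most $10\pi/L$, and $\ell(V_3,V_4)=-t'_u$.

For the last step put $W=(UG')^*GU$, and let $Q$ project onto those $e_{u,x}$ with $\zeta(x/L)=1$. Then $\Omega_u-I$ is supported on $Q$, and
$$\|(W-I)Q\|_\infty=\|(GU-UG')ZQ\|_\infty\le\eta.$$
By Lemma 3.2(b) this step has length at most $8\eta$, and $\ell(V_4,V_5)=\ell(\Omega_u,W\Omega_uW^*)=0$.

The total length is at most $10\eta+20\pi/L<2$. Lemma 3.2(a) now gives $\varphi_u+t_u-\varphi_v-t'_u=0$, which is (3).

Thus every violated equation involves a bad bundle, and a bundle is involved in at most $11$ equations. At least $k/11$ bundles are therefore bad, and both assertions follow. $\square$

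## 4 Limits of Hoffman-Wielandt Type Inequalities

If $A\oplus A$ and $B\oplus B$ are unitarily similar, then so are $A$ and $B$. Our first result shows that this implication is unstable. It rests on the equation $2\varphi=1$.

**Theorem 4.1** *For every $n\ge3000$ there are real $n\times n$ matrices $A,B$ of operator norm at most $28$, and a permutation matrix $X$, such that*
$$\min_{U\ \mathrm{unitary}}\|A-UBU^*\|_\infty\ge c,\qquad\|A\oplus A-X(B\oplus B)X^t\|_\infty\le C/n.$$
*In particular $\delta(A,B)^2\ge c$, while $\delta_\Pi(A\oplus A,B\oplus B)^2\le C/n$.*

**Proof.** Take one bundle with two tracks of different colours, exchanged by $\sigma$. Let $L=\lfloor n/30\rfloor$, $A=A_{(1,-1)}$ and $B=A_{(0,0)}$. The equations are $\varphi_1+\varphi_2=0$ and $\varphi_2-\varphi_1=1$. They have no integer solution, so Theorem 3.2 gives the first inequality.

After a reordering of coordinates, $A\oplus A$ and $B\oplus B$ are the matrices of the system with two copies of each track, all four in one bundle. This system is not proper, but Theorem 3.1 still applies. Take $\varphi=(0,1)$ on the first copy and $\varphi=(-1,0)$ on the second. All equations hold, which gives the second inequality. $\square$

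**Corollary 4.1** *Let $S$ be a symmetrization defined in orders $n$ and $2n$, such that $S(A\oplus A)$ always has the same spectrum as $S(A)\oplus S(A)$. For the pair in Theorem 4.1,*
$$d(\lambda(S(A)),\lambda(S(B)))\le\frac Cn\,\delta(A,B)^2.$$

**Proof.** Repeating both spectra doubles $d$. Apply (1) in order $2n$. $\square$

For arbitrary symmetrizations a single pair cannot suffice, since $S$ could be adapted to it. We use a family indexed by the cube $\{0,1\}^m=\mathbb F_2^m$.

Let $m$ be even, and let $M$ be a binary $m\times\frac m2$ matrix with three ones in each row. We form a proper track system with one bundle for each row $i$. This bundle contains a track $(i,j)$ for each $j$ with $M_{ij}=1$, and two further tracks $u_i,v_i$. The permutation $\sigma$ exchanges $u_i$ and $v_i$, and for each $j$ it permutes the tracks $(i,j)$ in one cycle. For $b\in\{0,1\}^m$, let $A_b$ be the matrix of the twist that equals $b_i$ on $u_i$, $-b_i$ on $v_i$, and $0$ elsewhere. Its order can be any $n\ge75mL$.

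**Lemma 4.1** *There is $\gamma>0$ such that for all large even $m$ the matrix $M$ can be chosen with the following properties. Products with $M$ and $M^t$ are taken over $\mathbb F_2$.*

*(a) If $0<|z|\le\gamma m$, then $|M^tz|>|z|/2$.*

*(b) For all $b,b'$ there are permutation matrices $X(y)$, $y\in\{0,1\}^{m/2}$, each entry of which depends on at most three bits of $y$, such that*
$$\|A_b-X(y)A_{b'}X(y)^t\|^2=\sum_{i=1}^mf_i(y),\qquad f_i(y)\le\frac CL+C\cdot\mathbf 1\{(My+b+b')_i\ne0\}.$$
*The function $f_i$ depends only on the three bits in row $i$.*

*(c) For each $b'$, all but a fraction $2^{-m/4}$ of the vectors $b$ satisfy $\delta(A_b,A_{b'})^2\ge cm$.*

**Proof.** (a) Choose the rows independently and uniformly. Put $k=\lfloor7s/4\rfloor$. The probability that some $s$ rows meet at most $k$ columns is at most
$$\binom ms\binom{m/2}k\Big(\frac{2k}m\Big)^{3s}\le\big(C(s/m)^{1/4}\big)^s.$$
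For small $\gamma$ the sum over $1\le s\le\gamma m$ is less than $1$. If $s$ rows meet more than $7s/4$ columns, then more than $2(7s/4)-3s=s/2$ columns are met exactly once. This gives (a).

(b) Computing in the integers, put $h_i=b_i-b_i'$ and
$$\varphi_{(i,j)}=y_j,\qquad\varphi_{u_i}=-\Big\lfloor\tfrac12\Big(h_i+\sum_jM_{ij}y_j\Big)\Big\rfloor,\qquad\varphi_{v_i}=\varphi_{u_i}+h_i.$$
These values lie in $[-2,2]$ and satisfy (3). Equation (2) holds for bundle $i$ exactly when $(My+b+b')_i=0$. Apply Theorem 3.1.

(c) Fix $b'$. Call $b$ exceptional if some $\varphi$ violates at most $\gamma m$ of the $6m$ equations. Choose such a $\varphi$ and reduce its vector of residuals modulo $2$. This gives a vector in $\mathbb F_2^{6m}$ of weight at most $\gamma m$. After decreasing $\gamma$, there are at most $2^{m/4}$ such vectors.

Suppose $b$ and $\tilde b$ give the same vector. Subtract their equations modulo $2$. By (3), the difference of the two assignments has a common value $y_j$ on the tracks $(i,j)$, and its values on $u_i$ and $v_i$ add up to $b_i+\tilde b_i$. Then (2) gives $b+\tilde b=My$. So there are at most $2^{m/4}2^{m/2}$ exceptional vectors. Theorem 3.2 applies to all the others. $\square$

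We can now prove the main result.

**Theorem 4.2** *Let $n$ be sufficiently large. Let $F_1,\dots,F_J$ be maps from the real $n\times n$ matrices to Hilbert spaces such that $\|F_j(A)-F_j(B)\|\le\delta_\Pi(A,B)$ for all $A,B,j$. Then there are real matrices $A,B$ with*
$$\delta(A,B)^2\ge c\sqrt n\qquad\text{and}\qquad\max_j\|F_j(A)-F_j(B)\|^2\le C\log(2J).$$

**Proof.** Let $m$ be the largest even integer with $75m^2\le n$, and put $L=m$. Let $\Gamma\subset\mathbb F_2^m$ be the range of $M$. By Lemma 4.1(b),
$$\delta_\Pi(A_b,A_{b'})^2\le C\big(1+\operatorname{dist}(b+b',\Gamma)\big), \tag{5}$$
where dist is the Hamming distance. By Lemma 4.1(a), every nonzero $z\in\Gamma^\perp=\ker M^t$ has $|z|>\gamma m$.

Fix $j$ and expand $F(b):=F_j(A_b)=\sum_z\hat F(z)(-1)^{z\cdot b}$. Let $\mu$ be the uniform probability on the cube. For uniform $b$ and uniform $a\in\Gamma$, Parseval's identity and (5) give
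$$2\sum_{z\notin\Gamma^\perp}\|\hat F(z)\|^2=\mathbb E\|F(b+a)-F(b)\|^2\le C,$$
$$4\sum_z|z|\,\|\hat F(z)\|^2=\sum_{i=1}^m\mathbb E\|F(b+e_i)-F(b)\|^2\le Cm.$$
The second inequality controls the nonzero $z\in\Gamma^\perp$. Together they give $\mathbb E\|F-\mathbb EF\|^2\le C$. Hence $\|F-\mathbb EF\|\le C$ on a set $R_0$ with $\mu(R_0)\ge1/2$.

Let $R=R_0+\Gamma$, and let $R'$ be the set of points at distance greater than $s$ from $R$, where $s$ is a positive integer. The operator
$$(Wh)(b)=\frac12h(b)+\frac1{2m}\sum_ih(b+e_i)$$
multiplies the character $(-1)^{z\cdot b}$ by $1-|z|/m$. Both $R$ and $R'$ are invariant under $\Gamma$, so their indicators involve only $z\in\Gamma^\perp$. Therefore
$$0=\mathbb E(\mathbf 1_R\,W^s\mathbf 1_{R'})\ge\mu(R)\mu(R')-(1-\gamma)^s\sqrt{\mu(R)\mu(R')},$$
and $\mu(R')\le2(1-\gamma)^{2s}$. Outside $R'$, (5) gives $\|F-\mathbb EF\|^2\le C(1+s)$.

Choose $s\le C\log(2J)$ with $2(1-\gamma)^{2s}\le1/(4J)$. For independent uniform $b,b'$, with probability at least $1/2$ we then have
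$$\|F_j(A_b)-F_j(A_{b'})\|^2\le C\log(2J)\quad\text{for all }j.$$
By Lemma 4.1(c), one such pair also has $\delta(A_b,A_{b'})^2\ge cm$. Since $m\ge c\sqrt n$, the theorem follows. $\square$

Recall that the *Euclidean distortion* of a metric space is the infimum of the numbers $\kappa$ for which some map into a Hilbert space expands no distance and shrinks none by more than a factor $\kappa$.

**Corollary 4.2** *Let $n$ be sufficiently large.*

*(a) For every symmetrization $S$ there are real matrices $A,B$ with $\delta(A,B)>0$ and*
$$d(\lambda(S(A)),\lambda(S(B)))\le\frac C{\sqrt n}\,\delta(A,B)^2.$$

*(b) With the Frobenius quotient metric, the complex $n\times n$ matrices modulo unitary similarity have Euclidean distortion at least $cn^{1/4}$. So do the real matrices modulo orthogonal similarity.*

**Proof.** For (a), let $F_1(A)$ be the sorted vector of eigenvalues of $S(A)$. For (b), note that on real matrices both quotient metrics lie between $\delta$ and $\delta_\Pi$. $\square$

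Semidefinite bounds treat $A$ and $B$ jointly, so Theorem 4.2 does not apply to them. The same family of matrices limits them as well.

**Theorem 4.3** *Whenever $1\le r\le cn$, there are real $n\times n$ matrices $A,B$ with $\delta(A,B)>0$ and*
$$\beta_r(A,B)\le\frac{Cr}n\,\delta(A,B)^2.$$

**Proof.** Choose an even $m\le Cr$, large enough for Lemma 4.1, such that $w:=\lfloor\gamma m/8\rfloor\ge6r$. Put $L=\lfloor n/(75m)\rfloor$. This is at least $100$ if $c$ is small. By Lemma 4.1(c) there is $b$ with $\delta(A_b,A_0)^2\ge cm$. Let $A=A_b$ and $B=A_0$.

We recall the functional of [7, 15]. For $a\in\mathbb F_2^{m/2}$ put $\chi_a(y)=(-1)^{a\cdot y}$. Call $a$ *derivable* if $|a|\le w$ and $a=M^tz$ with $|z|\le\gamma m$. By Lemma 4.1(a), such a $z$ has $|z|\le2w\le\gamma m/4$ and is unique. If $a,a'$ are derivable through $z,z'$ and $|a+a'|\le w$, then $a+a'$ is derivable through $z+z'$. On the span of the $\chi_a$ with $|a|\le w$, define
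$$\mathcal E(\chi_a)=\begin{cases}(-1)^{z\cdot b}&\text{if $a$ is derivable through }z,\\0&\text{otherwise.}\end{cases}$$

On vectors of weight at most $w/2$, the relation "$a+a'$ is derivable" is an equivalence relation. In the class of $a_0$ we have
$$\mathcal E(\chi_a\chi_{a'})=\mathcal E(\chi_{a+a_0})\,\mathcal E(\chi_{a'+a_0}),$$
and between different classes $\mathcal E(\chi_a\chi_{a'})=0$. Hence $\mathcal E(p^2)\ge0$ whenever $p$ has degree at most $w/2$. In particular, $\mathcal E$ is nonnegative on every nonnegative function of three bits, since such a function is the square of one.

Each row of $M$ is derivable through the corresponding unit vector. So $\mathcal E$ vanishes on the indicator of $(My+b)_i\ne0$.

Take $X(y)$ from Lemma 4.1(b) and put $\mathcal L(p)=\mathcal E(p(X(y)))$. The entries of $X(y)$ have degree at most $3$, and $X(y)$ is a permutation matrix for every $y$. Thus $\mathcal L$ is feasible for $\beta_r$, and
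$$\beta_r(A,B)\le\sum_{i=1}^m\mathcal E(f_i)\le\frac{Cm}L\le\frac{Cr}n\,\delta(A,B)^2.\qquad\square$$

## 5 Discussion and Summary

For symmetric matrices the unitary relaxation is a Euclidean distance, its square doubles when the data are repeated, and the first semidefinite bound reaches it. For nonsymmetric matrices each of these statements fails by a power of $n$. The loss in the symmetrization of [8] therefore cannot be removed by a better choice of Hermitian matrices. The Lasserre hierarchy needs a level proportional to $n$ to come within a constant factor of the unitary relaxation.

The cause is the same in all three cases. Although the unitary group is connected, the unitary matrices that nearly intertwine $A$ and $B$ carry integer invariants, and these can be made to obey parity equations.

The results concern worst case ratios for the least squares objective. They do not exclude good bounds on typical data, or bounds with a small additive error relative to $\|A\|\,\|B\|$. We have not proved matching upper bounds. We leave open whether the factor $n$ in Theorem 4.1 and the exponent $1/4$ in Corollary 4.2(b) are best possible.
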